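# Large-Sample Local Learning with SLL Is Hard on Bounded-Degree Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The score-based local learning algorithm SLL estimates the Markov blanket of a target by learning optimal networks on subsets of the variables. Its worst-case running time on $n$ variables is $O(n^42^n)$, but it is expected to be much faster on sparse networks. We show that sparsity gives no such guarantee. We consider the large-sample limit of a consistent score on faithful binary networks of bounded degree, where the whole network can be learned in polynomial time. If the order in which SLL examines the variables is part of the input, then computing the blanket it reports is $\mathrm{P^{NP}}$-hard. Under the Exponential Time Hypothesis, no method computes it in time $2^{o(n)}$. For a uniformly random order, the reported neighbor sets of all nodes cannot be computed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On some networks, every order leads to an NP-hard subproblem. On some networks of degree $d\ge 6$, every order leads to a subproblem on more than $(1-2/(d+1))n$ nodes.

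## 1 INTRODUCTION

A Bayesian network describes a probability distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Score-based methods learn the DAG by maximizing a measure of fit to the data. The maximum can be found by dynamic programming (Silander and Myllymäki, 2006), at a cost exponential in the number of variables.

Local learning tries to avoid this cost by learning only the surroundings of a target variable. Constraint-based methods do so with independence tests (Aliferis et al., 2010). Niinimäki and Parviainen (2012) introduced a score-based counterpart, SLL. It examines the variables one at a time. At each step it learns an optimal network on the target, the new variable and the current potential neighbors, and then discards the nodes that are not adjacent to the target. They bound its running time by $O(n^42^n)$, observe that it is much faster on sparse benchmarks, and conjecture that it is correct in the limit. Gao and Ji (2017) and Gao et al. (2017) have since built other algorithms on repeated exact learning around a target.

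This leaves three natural ways to improve the bound: assume that the network is sparse, examine the variables in a better order, or compute the same output with a better solver. Known hardness results rule out none of these. Chickering et al. (2004) proved that large-sample learning is NP-hard, and Bhattacharyya et al. (2024) extended the result to a promise problem. Both proofs need hidden variables; see also Claassen et al. (2013). SLL assumes a distribution that is faithful to a DAG on the observed variables. If that DAG has bounded degree, its whole equivalence class can be learned in polynomial time in the limit (Spirtes et al., 2000).

In this paper, we show that SLL turns this easy problem into a hard one, because the variables it discards act as hidden variables. Our results concern the large-sample limit of a consistent score, with subproblems solved exactly. For binary variables we prove the following.

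* **A given order.** On networks of degree at most six, deciding whether SLL reports a given node is $\mathrm{P^{NP}}$-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(n)}$ (Theorem 7).
* **Every order.** On some networks of degree $d\ge6$, the last subproblem of the neighbor search omits less than a fraction $2/(d+1)$ of the nodes. This fraction is asymptotically optimal within a factor of two (Theorem 9). On some networks of degree six, that subproblem is NP-hard (Theorem 11).
* **A random order.** On networks of degree at most seven, the reported neighbor sets of all nodes cannot be computed in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 12).

The ETH bound and Theorem 9 also hold for Gaussian variables. We are not aware of earlier lower bounds for SLL.

From Chickering et al. (2004) we borrow the idea that a hidden common parent forces a costly choice between two arc directions. The new difficulties are twofold. SLL must assemble a hard instance from the potential neighbors of a target of bounded degree. The answer must then survive all later subproblems and the symmetry correction.

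## 2 PRELIMINARIES

### 2.1 BAYESIAN NETWORKS

Throughout, $G$ is the data-generating DAG on a node set $N$ of size $n$. The words *ancestor*, *descendant*, *source* and *true* refer to $G$. The *degree* of a node is the number of its parents and children, and the degree of a DAG is the largest degree of its nodes. The *family* of a node consists of the node and its parents. Two nonadjacent nodes with a common child are *spouses*. The *Markov blanket* of a node consists of its neighbors and spouses. We write $A_x$ for the parent set of $x$ in a DAG $A$.

A DAG *contains* a distribution if every d-separation in the DAG is a conditional independence of the distribution. It is a *perfect map* if the converse also holds. Markov equivalence of DAGs amounts to equality of skeletons and v-structures (Verma and Pearl, 1990). It therefore preserves neighbors and spouses.

For $Q\subseteq N$, let $\mathrm{An}(Q)$ consist of $Q$ and its ancestors. The *moral graph* $M(Q)$ is the undirected graph on $\mathrm{An}(Q)$ that joins two nodes if both lie in the family of some node of $\mathrm{An}(Q)$. Nodes $u,x\in Q$ are d-connected in $G$ given $Q\setminus\{u,x\}$ if and only if they are joined in $M(Q)$ by a path with no inner node in $Q$ (Lauritzen et al., 1990).

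### 2.2 OPTIMAL NETWORKS IN THE LIMIT

**Assumption 1.** *The data are i.i.d. samples from a strictly positive distribution $p$ with perfect map $G$. The variables are either all binary or jointly Gaussian.*

Distributions of both kinds exist for every $G$ (Meek, 1995; Spirtes et al., 2000). Let $\varphi(k)=2^k$ in the binary case and $\varphi(k)=k$ in the Gaussian case. The *cost* of a DAG $A$ on $Z\subseteq N$ is
$$\sum_{x\in Z}\varphi(|A_x|).$$
Up to a term that depends only on $|Z|$, this is its number of parameters. We call $A$ *optimal* if it has minimum cost among the DAGs that contain the marginal $p[Z]$.

**Assumption 2.** *The subroutine* OPTIMALNETWORK$(Z)$ *returns an optimal DAG on $Z$.*

As the sample size grows, exact maximization of a consistent score has this property with probability tending to one. Examples are BIC and, for binary variables, BDeu (Haughton, 1988; Chickering, 2002). Our lower bounds hold however ties between optimal DAGs are broken.

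### 2.3 THE SLL ALGORITHM

Niinimäki and Parviainen (2012) leave open the order in which nodes are examined. We represent it by a linear order $\pi$ on $N$. Their first phase is restated in Algorithm 1.

**Algorithm 1** The neighbor search of SLL for a target $t$

1. $H(t)\leftarrow\emptyset$
2. **for** each $x\ne t$, in the order $\pi$, **do**
3. &emsp; $A\leftarrow$ OPTIMALNETWORK$(\{t,x\}\cup H(t))$
4. &emsp; $H(t)\leftarrow$ the neighbors of $t$ in $A$
5. **return** $H(t)$

An execution of line 3 is a *call*. A node of the call that is not adjacent to $t$ in $A$ is *discarded* and never returns. After the symmetry correction, the reported neighbors are
$$H^*(t)=\{x\in H(t): t\in H(x)\}.$$

The second phase starts from $S(t)=\emptyset$. Its candidates are the nodes outside $\{t\}\cup H^*(t)$ that belong to $H^*(u)$ for some $u\in H^*(t)$. For each candidate $x$, in the order $\pi$, it replaces $S(t)$ by the spouses of $t$ in an optimal DAG on $\{t,x\}\cup H^*(t)\cup S(t)$. The reported Markov blanket is
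$$B(t)=H^*(t)\cup S(t)\cup\{x: t\in S(x)\}.$$

In our computational problems, $G$ itself is part of the input. Since d-separation can be tested in polynomial time, the lower bounds also apply to algorithms that only have an independence oracle.

## 3 OPTIMAL NETWORKS ON A NODE SUBSET

To follow a run of SLL, we need a description of the optimal DAGs on a set $Z$. Fix $Z$ and call the other nodes *hidden*.

For a linear order $\sigma$ on $Z$, let $A^\sigma$ have an arc from $u$ to a later node $x$ whenever they are d-connected in $G$ given the other predecessors of $x$. This DAG contains $p[Z]$. It is a subgraph of every DAG that contains $p[Z]$ and has $\sigma$ as a topological order (Pearl, 1988). Hence every optimal DAG equals $A^\sigma$ for some $\sigma$.

For $x\in Z$, let $U(x)$ be the set of hidden nodes that reach $x$ by a directed path whose inner nodes are hidden. Let $P(x)$ be the set of nodes of $Z$ that have an arc into $\{x\}\cup U(x)$. Distinct nodes $x,y\in Z$ are *linked* if $U(x)\cap U(y)\neq\emptyset$. The connected components under links are the *districts*. A node with no links is *unlinked*.

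An order $\tau$ on $Z$ is *causal* if ancestors precede their descendants. Let $D_\tau(x)$ be the component of $x$ under the links among $x$ and its predecessors, and put
$$F_\tau(x)=D_\tau(x)\cup\bigcup_{y\in D_\tau(x)}P(y).$$

The following description of parent sets is a form of the ordered Markov property of Tian and Pearl (2002) and Richardson (2003).

**Lemma 3.** *Let $\tau$ be causal, and let $Q$ consist of $x$ and its predecessors. Any two nodes of $F_\tau(x)$ are joined in $M(Q)$ by a path whose inner nodes are hidden. Moreover, $A^\tau_x=F_\tau(x)\setminus\{x\}$.*

*Proof.* Write $D=D_\tau(x)$, $F=F_\tau(x)$ and $U=\bigcup_{y\in D}U(y)$. Since $\tau$ is causal, $\mathrm{An}(Q)\cap Z=Q$. Thus $F\subseteq Q$, and each hidden node of $\mathrm{An}(Q)$ lies in $U(y)$ for some $y\in Q$.

If $U$ is empty, then $F$ is the family of $x$, which is a clique of $M(Q)$. Otherwise every $y\in D$ has a hidden parent. Each $U(y)$ is connected in $M(Q)$, because the hidden parents of $y$ are mutually adjacent. The links then make $U$ connected. Every node of $F$ shares a family with a node of $U$. This proves the first claim, and hence $F\setminus\{x\}\subseteq A^\tau_x$.

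Conversely, $x$ has no child in $\mathrm{An}(Q)$, and every child in $\mathrm{An}(Q)$ of a node of $U$ lies in $D\cup U$. The families of the nodes in $D\cup U$ are contained in $F\cup U$. So all neighbors of $\{x\}\cup U$ in $M(Q)$ lie in $F\cup U$. A path from $x$ to another node of $Q$ with no inner node in $Q$ therefore ends in $F$. □

The next lemma shows that causal orders suffice. Claassen and Heskes (2012) state a closely related fact about optimal DAGs and ancestral graphs. Our proof counts parameters with the characteristic imsets of Studený et al. (2010).

**Lemma 4.** *Every optimal DAG on $Z$ is Markov equivalent to an optimal DAG $A^\tau$ with $\tau$ causal.*

*Proof.* Let $A^\sigma$ be optimal. Give each $x\in Z$ a key, namely the earliest position in $\sigma$ held by $x$ or a descendant of $x$. Let $\tau$ sort $Z$ by key, breaking ties by a topological order of $G$. Then $\tau$ is causal.

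Let $Q_x$ and $Q'_x$ be the prefixes of $\tau$ and $\sigma$, respectively, that end at $x$. If $x$ equals $z$ or precedes it in $\sigma$, then every key in $Q_x$ is at most the position of $z$. So $Q_x\subseteq\mathrm{An}(Q'_z)$, and
$$M(Q_x)\text{ is a subgraph of }M(Q'_z).\tag{1}$$

For a DAG $A$, let $\mathcal C(A)$ be the collection of sets $T$ that have a member $z$ with $T\setminus\{z\}\subseteq A_z$. This member is unique, so $|\mathcal C(A)|=\sum_z2^{|A_z|}$. The two-element sets in $\mathcal C(A)$ form the skeleton of $A$.

Suppose that $x\in T\subseteq F_\tau(x)$, and let $z$ be the last node of $T$ in $\sigma$. Lemma 3 and (1) give $T\setminus\{z\}\subseteq A^\sigma_z$. Hence $\mathcal C(A^\tau)\subseteq\mathcal C(A^\sigma)$. For both choices of $\varphi$, the optimality of $A^\sigma$ now implies that $A^\tau$ is optimal and has the same skeleton. Applied to three-element sets, the inclusion shows that every v-structure of $A^\tau$ is one of $A^\sigma$.

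Finally, suppose that $u\to z\leftarrow w$ is a v-structure of $A^\sigma$ but not of $A^\tau$. We may assume that $w$ is the last of the three in $\tau$. By Lemma 3, $M(Q_w)$ has a path from $u$ to $w$ whose inner nodes are hidden or equal to $z$. Let $y$ be the later of $u$ and $w$ in $\sigma$. Then $z\notin Q'_y$, so (1) makes $u$ and $w$ adjacent in $A^\sigma$. This is a contradiction. □

Call a causal order $\tau$ *optimal* if $A^\tau$ has minimum cost. SLL uses only neighbors and spouses, so we may assume that OPTIMALNETWORK always returns $A^\tau$ for an optimal order $\tau$. We will repeatedly use three consequences of Lemma 3.

* **(a)** We have $P(x)\subseteq A^\tau_x$, with equality if $x$ is unlinked. In particular, true neighbors are never discarded. A node with no hidden parent is unlinked.
* **(b)** The cost is a sum over the districts. Each term depends only on the order within its district.
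* **(c)** Let $\{a,b\}$ be a district in which neither node is an ancestor of the other. Placing $b$ first costs $\varphi(|P(b)|)-\varphi(|P(a)|)$ more than placing $a$ first. Indeed, the second node has $|P(a)\cup P(b)|+1$ parents either way.

## 4 LOWER BOUNDS

Assumptions 1 and 2 are in force throughout this section. Our constructions use two building blocks.

A *funnel* from inputs $u_1,\dots,u_k$ to a node $x$ is a path $f_1\to\dots\to f_k\to x$ through new nodes, together with the arcs $u_i\to f_i$. While its nodes are hidden, every input in $Z$ belongs to $P(x)$. Each funnel node has a single child, so a funnel whose inputs and end node $x$ all lie in $Z$ creates no links.

The *probe* has nodes $t,v,c,c'$, sources $\ell,\ell',y_1,y_2,y_3$, and the arcs
$$t\to c\leftarrow\ell\to v,\qquad v\to c'\leftarrow\ell'\to t,\qquad t\leftarrow y_j\to v\quad(j=1,2,3).$$
Once $\ell$ is discarded, it is cheaper to place $c$ before $v$, and this makes $t$ and $v$ adjacent. We will let a hard problem decide whether that placement is affordable.

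### 4.1 COMPUTING THE NEIGHBORS AND THE MARKOV BLANKET

Let $\Gamma$ be an undirected graph of degree at most three with a distinguished vertex $r$. Let $\beta$ and $\alpha_i$, for each vertex $i$, be multiples of four with $4\le\alpha_i<\beta$. The *weight* of vertex $i$ is
$$\mu(i)=\varphi(\beta)-\varphi(\alpha_i).$$
We build $G$ from the probe as follows.

1. For each vertex $i$, add nodes $a_i,b_i$ and a source $h_i$ with arcs $a_i\leftarrow h_i\to b_i$. Add the arc $v\to a_r$.
2. Add a funnel to each $b_i$ from $\beta$ new sources.
3. Add a funnel to each $a_i$ from the nodes $b_j$ with $j$ adjacent to $i$ in $\Gamma$. Use new sources to bring the number of its inputs to $\alpha_i$, or to $\alpha_r-1$ when $i=r$.
4. Let $W$ consist of the sources from steps 2 and 3, all nodes $b_i$, and all nodes $a_i$ with $i\ne r$. Add a funnel from $W$ to $t$.

This DAG has degree at most six and $O(\beta|V(\Gamma)|)$ nodes. The only descendants of $v$ are $c'$ and $a_r$. The order $\pi$ is
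$$\ell,\ \ell',\ y_1,\ y_2,\ y_3,\ c,\ v,\ c',\ W,\ a_r,\ R,\ t,$$
where $R$ consists of the nodes $h_i$ and the funnel nodes. Within $W$ and $R$ the order is arbitrary.

**Lemma 5.** *We have $v\in H^*(t)$ if and only if some minimum-weight vertex cover of $\Gamma$ contains $r$. The set $H(v)$ consists of $t$ and the true neighbors of $v$.*

*Proof.* We first follow the run for $t$. The first call discards $\ell$ by (a). The next four nodes are true neighbors of $t$.

In every call that contains $v$, we have $U(c)=U(v)=\{\ell\}$. Thus $\{c,v\}$ is a district, with $P(c)=\{t\}$ and $P(v)=\{y_1,y_2,y_3\}$. If $c$ precedes $v$, then $t\in F_\tau(v)$ and $v$ is kept. The opposite placement costs $\varepsilon=\varphi(3)-\varphi(1)$ more.

Suppose that such a call does not contain $a_r$. We can then move $v$, and the unlinked node $c'$ if present, to the end of any causal order. This changes the cost of no district other than $\{c,v\}$. Hence every such call keeps $v$.

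In the call that examines $c'$, both $t$ and $c'$ are unlinked, and $c'$ is discarded. The nodes of $W$ are kept as they arrive, since they belong to $P(t)$. So the call that examines $a_r$ has
$$Z=\{t,\ell',y_1,y_2,y_3,c,v,a_r\}\cup W.$$
Its districts of more than one node are $\{c,v\}$ and the pairs $\{a_i,b_i\}$, where $|P(a_i)|=\alpha_i$ and $|P(b_i)|=\beta$. For a causal order, let $C$ be the set of vertices $i$ such that $b_i$ precedes $a_i$. By (b) and (c), the cost is a constant plus
$$\sum_{i\in C}\mu(i)+\varepsilon\cdot[\,v\text{ precedes }c\,].\tag{2}$$

The set $C$ is a vertex cover, because an uncovered edge $\{i,j\}$ would give $a_i<b_i<a_j<b_j<a_i$. If $r\notin C$, then $v<a_r<b_r<t<c$.

Conversely, every vertex cover $C$ arises from a causal order. List the nodes as follows:
$$\text{sources};\quad b_i\ (i\in C);\quad a_i\ (i\notin C);\quad b_i\ (i\notin C);\quad a_i\ (i\in C\setminus\{r\});\quad t;\quad c.$$
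If $r\in C$, append $v$ and $a_r$. Otherwise insert $v$ directly after the sources.

In the binary case all weights are multiples of $16$ and $\varepsilon=6$. In the Gaussian case they are multiples of $4$ and $\varepsilon=2$. So (2) is minimized only when $C$ has minimum weight. If some such cover contains $r$, then $c$ precedes $v$ in every optimal order, and $v$ is kept. Otherwise $v$ precedes $c$ in every optimal order. Since $t$ is unlinked, $v$ is then discarded.

In both cases $a_r$ is discarded, as $a_r\notin F_\tau(t)$ and $t\notin F_\tau(a_r)$. So no later call changes the status of $v$.

We now follow the run for $v$. It keeps the true parents $\ell,y_1,y_2,y_3$, after which $v$ is always unlinked. By (a), it discards $\ell'$, $c$ and each node of $W$ on arrival, because those calls have no links. It keeps the true children $c'$ and $a_r$.

When a node $x\in R$ arrives, we have $P(x)=\emptyset$, and $x$ can be linked only to $a_r$. If it is, then $x$ precedes $a_r$ in every optimal order, either as an ancestor or by (c). Thus $F_\tau(x)=\{x\}$, and $x$ is discarded.

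In the last call, the links join $t$ to $c'$, through $\ell'$, and $t$ to $a_r$, through $h_r$. We have $P(t)=\{y_1,y_2,y_3\}$ and $P(c')=P(a_r)=\{v\}$. This district costs $\varphi(3)+\varphi(5)+\varphi(6)$ if $t$ comes first in it, and $2\varphi(1)+\varphi(6)$ if $t$ comes last. So $t$ does not come first, which gives $v\in F_\tau(t)$. Hence $t\in H(v)$. □

Next we check that the second phase does not erase the answer.

**Lemma 6.** *If $v\notin H^*(t)$, then $v\notin B(t)$.*

*Proof.* Consider the step at which the second phase for $t$ examines $v$. The set $Z$ contains the true neighbors of $t$. It contains neither $c'$ nor $a_r$, since these nodes lie outside $H(t)$ and follow $v$ in $\pi$. The only possible children of $t$ in $A^\tau$ are $c$ and $v$. Thus $v$ can be a spouse of $t$ only if $\ell$ is hidden and $v$ precedes $c$. As in Lemma 5, such an order is not optimal. So $v\notin S(t)$.

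Now consider the second phase for $v$. By Lemma 5 and the hypothesis, $H^*(v)$ is the set of true neighbors of $v$. In every step, $v$ is unlinked, and it belongs to $P(x)$ only for $x\in\{c',a_r\}$.

The true spouses of $v$ are $\ell'$, $h_r$, and the last node $f$ of the funnel to $a_r$. All three are candidates. By (a), each stays in $S(v)$ as long as it is not adjacent to $v$ in $A^\tau$. The sources $\ell'$ and $h_r$ are never adjacent to $v$. Since $\ell'$ is the first candidate, $c'$ is always unlinked. Also, $a_r$ follows $f$ in every causal order. So $v\notin F_\tau(f)$, and $f$ stays as well.

When $t$ is examined, all true parents of $c'$ and $a_r$ are therefore in $Z$. These two nodes are then the only children of $v$ in $A^\tau$, and they have exactly their true parents. Hence $t\notin S(v)$. □

To finish, we use two known results. Under ETH, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al., 2001). Further, it is $\mathrm{P^{NP}}$-complete to decide whether a formula $\psi(x_1,\dots,x_k)$ is satisfiable and has $x_k=1$ in its lexicographically largest satisfying assignment (Krentel, 1988).

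**Theorem 7.** *Consider deciding whether $v\in B(t)$, given a DAG $G$ of degree at most six, an order $\pi$, and nodes $t$ and $v$.*

1. *For both binary and Gaussian variables, the problem is NP-hard. Under ETH, it cannot be solved in time $2^{o(n)}$.*
2. *For binary variables, it is $\mathrm{P^{NP}}$-hard. It is $\mathrm{P^{NP}}$-complete if* OPTIMALNETWORK *uses the lexicographically first optimal order.*

*The same holds for deciding whether $v\in H^*(t)$.*

*Proof.* Given $\psi$, take a circuit of linear size and fan-in two that computes $\psi$ and $\psi\wedge x_k$. Describe its gates by clauses of at most three literals. Replace each variable by copies tied together by a cycle of implications, so that each literal occurs at most twice. The resulting formula has exactly one satisfying assignment for each input of the circuit.

Apply the standard reduction to vertex cover (Garey and Johnson, 1979). Its graph $\Gamma$ has an edge between the two literals of each variable and a clique for each clause. Each clique vertex is joined to its literal. Thus $\Gamma$ has linear size and degree at most three. The sets of literal vertices in its smallest covers are exactly the satisfying assignments.

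For the first claim, let $\alpha_i=4$ for all $i$ and $\beta=8$, so that all weights are equal. Let $r$ be a literal stating that $\psi$ is true. Some minimum-weight cover contains $r$ if and only if $\psi$ is satisfiable. The size of $G$ is linear in that of $\psi$, so Lemmas 5 and 6 give the claim.

For the second claim, choose literals stating that $x_k,x_{k-1},\dots,x_1,\psi$ are true, and number them $j=1,\dots,k+1$. Give the $j$th literal the value $\alpha=4+4j$ and all other vertices the value $\alpha=4$. Let $\beta=4+4(k+2)$. Then an ordinary vertex weighs $16(16^{k+2}-1)$, and the $j$th literal has a discount of $16(16^j-1)$.

The ordinary weight exceeds the sum of all discounts, and each discount exceeds the sum of the smaller ones. So every minimum-weight cover is a smallest cover that maximizes $(\psi,x_1,\dots,x_k)$ lexicographically. Taking $r$ to be a literal stating $\psi\wedge x_k$ proves hardness.

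For membership, note that SLL solves $O(n^2)$ subproblems. By Lemma 3, the cost of a causal order is computable in polynomial time. The first optimal order can therefore be found by binary search and prefix search with an NP oracle. □

The node $v$ is not in the true Markov blanket of $t$. Thus SLL errs on the positive instances, contrary to Conjecture 9 of Niinimäki and Parviainen (2012). Theorem 7 says that its errors are also intractable to predict.

### 4.2 TIME AND SPACE REQUIREMENT FOR EVERY ORDER

The construction above relies on an unfavorable order. We now force SLL to keep nodes whatever the order. The idea is to iterate the example of an extra neighbor given by Aliferis et al. (2010), with each common parent doubled.

An arc is *guarded* if its endpoints have two common parents that are sources and are not adjacent to $t$. These parents are its *guards*.

**Lemma 8.** *Consider a directed path from $t$ in which every arc but the first is guarded. Suppose that the run for $t$ examines the true parents of $t$ before any guard. Then each guard is discarded on arrival, and no node of the path is ever discarded. Moreover, for every path node $x\ne t$ in a call and every causal order $\tau$, the set $D_\tau(x)$ contains all nodes of $Z$ between $t$ and $x$ on the path.*

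*Proof.* When a guard arrives, both it and $t$ are unlinked, so it is discarded by (a). Hence each call contains at most one guard, and every guarded arc has a hidden guard.

Let $t,z_1,\dots,z_m=x$ be the nodes of $Z$ along the path up to $x$. Then $t\in P(z_1)$. For $i<m$, a hidden guard of the path arc leaving $z_i$ belongs to both $U(z_i)$ and $U(z_{i+1})$. So consecutive nodes $z_i$ are linked, and they all lie in $D_\tau(x)$. Thus $t\in F_\tau(x)$. □

**Theorem 9.** *Let the variables be binary or Gaussian, and let $d\ge6$.*

1. *For infinitely many $n$, there is a DAG of degree $d$ with a target whose Markov blanket has three nodes, such that for every order the last call of Algorithm 1 has more than $(1-\frac{2}{d+1})n$ nodes.*
2. *For every DAG of degree at most $d$ and every target, there is an order for which every call has at most $(1-\frac1{d+1})n+2$ nodes.*

*Proof.* Take a path $t\to s_0\to\dots\to s_{k(d-1)}$. For $i=1,\dots,k$, give the $d$ nodes $s_{(i-1)(d-1)},\dots,s_{i(d-1)}$ two new common parents. Then $n=k(d+1)+2$ and the degree is $d$. The Markov blanket of $t$ consists of $s_0$ and two guards. As $t$ has no parents, Lemma 8 applies to every order. So the last call has at least $k(d-1)+2$ nodes, which proves the first claim.

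For the second claim, examine the true parents of $t$ first. By (a), each node kept by a call is then a true neighbor of $t$ or has a hidden parent. Hence, after every call,
$$|H(t)|\le d+d(n-|Z|)\le d\,(n-|H(t)|).$$
This gives $|H(t)|\le dn/(d+1)$. □

With the dynamic programming algorithm of Silander and Myllymäki (2006), SLL therefore needs $\Omega(2^{(1-2/(d+1))n})$ time and space on these networks. No base smaller than 2 is valid for all bounded degrees, whatever rule chooses the order.

A large subproblem might still be easy for another solver. To exclude this, we put a hard instance on the retained nodes.

To *anchor* nodes $x_1,\dots,x_k$, add a path $t\to s_0\to\dots\to s_k$ and the arcs $s_i\to x_i$. The nodes $s_i$ form the *spine*. Add also sources $g_0,\dots,g_k$, and for $i=1,\dots,k$ make $g_{i-1}$ and $g_i$ parents of $s_{i-1}$, $s_i$ and $x_i$. The arcs $s_{i-1}\to s_i$ and $s_i\to x_i$ are then guarded.

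The *clique gadget* of an undirected graph $\Gamma=(J,E)$ has a node for each vertex in $J$. It also has a set $X$ that consists of one node for each edge and one *private* node for each vertex. The sets $J$ and $X$ are anchored separately. A funnel leads to each $j\in J$ from its private node and the nodes of its incident edges. All degrees in the gadget are at most six. We write $\omega(\Gamma)$ for the size of a largest clique of $\Gamma$.

**Lemma 10.** *Let the variables be binary, and suppose that the run for $t$ examines the true parents of $t$ before the gadget. In each call after the last gadget node has been examined, the gadget contributes exactly two districts: $X$ with its spine, and $J$ with its spine.*

*The cost of the first is the same for all causal orders. The cost of the second is minimized by some order that begins with the spine. It exceeds this minimum by at least $8$ unless the last $\omega(\Gamma)$ nodes of $J$ form a clique.*

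*Proof.* By Lemma 8, the guards are discarded, while the spines, $J$ and $X$ are kept. When the last gadget node is examined, all of $X$ and $J$ lie in $Z$. The funnel nodes in that call are therefore unlinked and are discarded. This leaves the two stated districts.

By Lemma 8, each node of such a district is connected to its node $s_0$ by links among ancestors. So $D_\tau(x)$ contains all earlier nodes of the district. The $m$th node in the district of $X$ thus has exactly $m$ parents, including $t$.

The $m$th node in the district of $J$ has $m$ parents of the same kind. In addition, it has all funnel inputs of the nodes of $J$ among the first $m$ nodes. Moving the spine to the front therefore increases no term of the cost.

Suppose that the spine comes first. Let $k=|J|$, and let $e_m$ be the number of edges of $\Gamma$ among the last $m$ nodes of $J$. Up to a constant, the cost is
$$\sum_{i=1}^k2^{\,k+1+2i+|E|-e_{k-i}}.$$
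The exponents are strictly increasing in $i$ and are at least three. So the sum is a multiple of $8$, and it is minimal exactly when $(e_1,e_2,\dots)$ is lexicographically maximal. Now $e_m\le\binom m2$, and equality for all $m\le\omega(\Gamma)$ holds exactly when the last $\omega(\Gamma)$ nodes form a clique. □

**Theorem 11.** *Let the variables be binary. From any graph $\Gamma$, one can construct in polynomial time a DAG of degree at most six and a target with the following property. For every order, a maximum clique of $\Gamma$ can be computed in polynomial time from the order and the DAG returned by the last call of Algorithm 1.*

*Proof.* Attach two clique gadgets of $\Gamma$ to a source $t$. One of them does not contain the last node examined, so Lemma 10 applies to it in the last call. Its nodes can be ordered independently of the other gadget. By (b), every optimal order therefore lists its set $J$ with a maximum clique at the end.

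The $i$th node of $J$ is adjacent to exactly $i$ private nodes, so the skeleton reveals the order of $J$. The longest suffix that is a clique of $\Gamma$ is a maximum clique. □

### 4.3 FROM A GIVEN ORDER TO A RANDOM ORDER

Theorem 11 concerns a subproblem, which an implementation might try to bypass. By connecting the gadget to the probe, we make the output itself hard to compute for a random order. The output in question consists of the sets $H^*(x)$ for all nodes $x$. These sets form the skeleton used by the global algorithm SLL+C of Niinimäki and Parviainen (2012).

**Theorem 12.** *Let the variables be binary. Suppose that a polynomial-time algorithm receives a DAG $G$ of degree at most seven and a uniformly random order $\pi$. If, for every such $G$, it outputs all the sets $H^*(x)$ with probability at least $2/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We decide whether a graph $\Gamma_0$ has a clique of size $q$. Replace each vertex of $\Gamma_0$ by two adjacent twins, and add a vertex $w'$ adjacent to all of them. The resulting graph has clique number $2\omega(\Gamma_0)+1$. Form $\Gamma$ by adding a disjoint clique of size $2q$, and let $w$ be a vertex of that clique. If $\omega(\Gamma_0)\ge q$, then every maximum clique of $\Gamma$ contains $w'$ but not $w$. Otherwise the only maximum clique contains $w$ but not $w'$.

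Attach the clique gadget of $\Gamma$ to the node $t$ of the probe, leaving out the private node of $w'$. Add the arcs $v\to w'$ and $w\to c$. The resulting DAG $G_0$ has degree at most seven. Let $n_0$ be its number of nodes, and let $G$ consist of $n_0^8$ disjoint copies of $G_0$.

Call a copy *good* if $\pi$, restricted to the copy, begins with $\ell,\ell',y_1,y_2,y_3$ and ends with $t,v$. The copies are good independently, each with probability at least $n_0^{-7}$. So a good copy exists with probability at least $1-e^{-n_0}$.

We show that in a good copy, $v\in H^*(t)$ if and only if $\omega(\Gamma_0)\ge q$. In the runs for $t$ and $v$, nodes of other copies are discarded on arrival. They are unlinked and place no constraint on the order of the other nodes.

The run for $v$ discards $\ell'$ on arrival. In every call that contains $t$, the true neighbors of $v$ lie in $Z$. Thus $\{c',t\}$ is a district, with $P(c')=\{v\}$ and $P(t)=\{y_1,y_2,y_3\}$. Moving $\ell,y_1,y_2,y_3,v,c'$ to the front preserves causality and changes the cost of no other district. By (c), $c'$ precedes $t$ in every optimal order. So $v\in F_\tau(t)$, and $t\in H(v)$.

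The run for $t$ discards $\ell$ on arrival, and it examines the whole gadget before $v$. The proof of Lemma 10 applies to every call that contains $v$, with $v$ acting as the private node of $w'$. The only other district of more than one node is $\{c,v\}$, with $P(c)=\{t,w\}$ and $P(v)=\{y_1,y_2,y_3\}$. Since $t$ is unlinked, $v$ is kept exactly when $c$ precedes it. The opposite placement costs $2^3-2^2=4$ more. Because $4<8$, every optimal order lists $J$ with a maximum clique at the end.

If $\omega(\Gamma_0)<q$, this gives $v<w'<w<c$, and $v$ is discarded. If $\omega(\Gamma_0)\ge q$, take a cheapest order of the gadget. It has $w<w'$, so $c$ and then $v$ can be inserted directly after $w$. This minimizes the costs of all districts at once. Hence every optimal order has $c<v$, and $v$ is always kept.

To decide the clique instance, sample $\pi$, run the assumed algorithm, and inspect a good copy. The answer is correct with probability at least $2/3-e^{-n_0}>3/5$. □

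The last result shows that hardness of the reported neighbors cannot be extended from random orders to all orders.

**Proposition 13.** *If $\pi$ is a topological order of $G$, then $H^*(x)$ is the set of true neighbors of $x$ for every node $x$.*

*Proof.* True neighbors are never discarded. Let $u$ and $x$ be nonadjacent, with $u$ before $x$ in $\pi$. In the run for $x$, consider the call that examines the immediate predecessor of $x$. It contains all true parents of $x$ and no descendant of $x$. By Lemma 3, it keeps only those parents. Since $u$ has been examined by then, $u\notin H(x)$, and the symmetry correction excludes the pair. □

## 5 DISCUSSION

We have studied how far the $O(n^42^n)$ time bound of SLL can be improved. Under ETH, no implementation with the same limiting output runs in time $2^{o(n)}$ for all orders, even on faithful networks of degree six. For binary variables, a random order does not make the reported skeleton polynomial-time computable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and no choice of order avoids NP-hard subproblems. On the same networks, global learning takes polynomial time. The difficulty comes from asking for an optimal DAG on a marginal that has no perfect map.

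These are worst-case results in the limit, so they do not conflict with the good behavior of SLL on benchmarks. They do not cover the implementation used in the experiments of Niinimäki and Parviainen (2012), which bounds the in-degree and switches to greedy search on large subproblems.

Two questions remain open. The reduction for random orders increases the instance size polynomially, and we do not know whether time $2^{o(n)}$ can be excluded there too. For Gaussian variables, we have shown that the output problem is NP-hard but have not determined its exact complexity.
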